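\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\tr}{\le_\mathrm{t}}
\newcommand{\sem}[1]{\llbracket#1\rrbracket}
\newcommand{\Tran}{\mathrm{Tran}}
\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\phull}{\mathcal{U}}
\newcommand{\fhull}{\mathcal{F}}

\title{On Trading Non-determinism for Parameters in\\ Modal Transition Systems and Infinite Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
We ask when the non-determinism of a specification can be replaced by finitely many Boolean parameters, that is, when the specification is equivalent to a deterministic parametric modal transition system (PMTS). Firstly, over deterministic implementations, we prove that this is decidable for PMTS. If the target may carry $\omega$-regular fairness constraints, it is decidable for all specifications in the $\mu$-calculus or monadic second-order logic. The least number of parameters is computable. Secondly, over the same implementations, we decide whether such a specification is a Boolean combination of linear-time properties, both for $\omega$-regular and for LTL properties. In particular, it is decidable whether a regular language of infinite trees is a finite union, or a Boolean combination, of languages of deterministic parity automata. Finally, over arbitrary implementations, we show that every PMTS has a least deterministic parametric overapproximation.
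\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{modal transition system} (MTS)~\cite{LT88} describes a set of implementations by saying which transitions are required and which are allowed. Deterministic specifications are by far the easiest to work with. For them \emph{thorough refinement}, the inclusion of sets of implementations, reduces to the syntactic modal refinement~\cite{BKLS09}. Some specification theories are built on them alone, with deterministic implementations as models~\cite{Rac08}. Unlike finite automata, however, MTS cannot be determinised in general.

\emph{Parametric} MTS (PMTS)~\cite{BKLMS11} offer a way around this. They have Boolean parameters whose values are chosen once and then govern the whole system. A non-deterministic choice can sometimes be moved to a parameter, leaving one deterministic specification for each valuation. K\v ret\'insk\'y and Sickert~\cite{KS13} study deterministic PMTS and define a \emph{deterministic hull}, which overapproximates a PMTS using the parameters it already has. This suggests a basic question about the formalism:

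\begin{quote}
When can finitely many new parameters replace all the non-determinism of a specification?
\end{quote}

The difficulty is that no bound on the number of parameters is given, so a search for an equivalent system confirms only positive answers. Liveness adds a second difficulty. A specification may tolerate all the finite rearrangements of behaviour that a deterministic PMTS tolerates, and still differ from every such system in the limit.

The question matters beyond MTS. A deterministic specification says that all runs of a system have a certain linear-time property, and parameters give finite disjunctions of such statements. If we also allow negation, we are asking which branching-time properties can be verified by finitely many linear-time checks. On ranked trees, this is the membership problem for the Boolean closure of deterministic parity automata.

\paragraph{\bf Our contribution}
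We solve these problems for all regular sets of deterministic implementations. From a specification we compute a \emph{parametric hull} and a \emph{flat hull}. Both overapproximate the specification, and each is exact whenever some description of its kind is exact.

\begin{itemize}
\item Over deterministic implementations, we decide whether a regular specification is equivalent to a deterministic PMTS with fairness, and we compute one with the fewest parameters. If the specification is itself a PMTS, fairness is not needed.
\item Over the same implementations, we decide whether a regular specification is a Boolean combination of $\omega$-regular linear-time properties. We also decide both problems with LTL in place of $\omega$-regular properties. On infinite ranked trees, this settles membership in the Boolean closure of deterministic parity automata, and definability in CTL$^*$ without nested path quantifiers when path formulae can refer to directions.
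\item Over arbitrary implementations, which is the semantics of~\cite{KS13}, we construct the least deterministic PMTS above a given PMTS. This case turns out to be much easier.
\end{itemize}

\paragraph{\bf Related work}
Whether a \emph{single} deterministic tree automaton suffices can be decided by path closure, on finite trees~\cite{Vir80} and on infinite trees~\cite{NW03}. Clarke and Draghicescu~\cite{CD88} characterise the CTL$^*$ formulae equivalent to a single LTL formula. Clemente and Skrzypczak~\cite{CS21} decide separability by a single deterministic parity automaton.

The closest work is by L\"oding and Thomas~\cite{LT24}. They show for finite trees that Boolean combinations of a \emph{fixed} number of deterministic top-down automata can be recognised, and state the problem without this bound as open. That problem is the special case of ours in which all trees are finite and ranked. Leupold and Maneth~\cite{LM21} proposed a test for finite unions on finite trees, but it rests on a criterion that was later found to be wrong~\cite{MS23}. On infinite trees, Boolean combinations of topologically open sets have a decidable characterisation~\cite{BCPS}. Deterministic parity languages need not even be Borel~\cite{NW03}.

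Several of our tools have precedents. Swapping and repeating parts of a tree under a guard comes from the characterisations of first-order and locally testable tree languages~\cite{BS09,PS11}. Commuting idempotent loops go back to~\cite{BS73}. The link between path properties and distributivity appears in~\cite{BSW12}. The automaton of Section~\ref{sec:ops} serves a purpose similar to the semigroup expansions of~\cite{LPW91}, and its second component is a Sch\"utzenberger product.

\paragraph{\bf Outline of the paper}
Section~\ref{sec:def} introduces the formalisms. Section~\ref{sec:problem} treats arbitrary implementations and states the main theorem. Section~\ref{sec:ops} develops operations on implementations, and Section~\ref{sec:hull} uses them to prove the theorem. Section~\ref{sec:ltl} deals with LTL and with the number of parameters, and Section~\ref{sec:concl} concludes. The technical proofs are in the appendix.

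\section{Parametric Modal Transition Systems and Tree Languages}\label{sec:def}

We fix a finite alphabet $\Sigma$ of actions.

\begin{definition}[\cite{BKLMS11}]
A \emph{PMTS} is a tuple $(S,T,P,\Phi)$ with a finite set $S$ of states, transitions $T\subseteq S\times\Sigma\times S$, a finite set $P$ of parameters, and for each state $s$ a Boolean formula $\Phi(s)$ over $P$ and $T(s)=\{(a,s')\mid(s,a,s')\in T\}$. It is \emph{deterministic} if every state has at most one transition under each action.
\end{definition}

For a valuation $\nu\subseteq P$, let $\Tran_\nu(s)=\{M\subseteq T(s)\mid M\cup\nu\models\Phi(s)\}$. A state $i$ of a labelled transition system \emph{implements $s$ under $\nu$} if $(i,s)$ lies in a relation with the following property. For each related pair $(j,q)$ there is $M\in\Tran_\nu(q)$ such that every transition $j\xrightarrow{a}j'$ has some $(a,q')\in M$ with $j',q'$ related, and every $(a,q')\in M$ has some such transition. We write $\sem{s}$ for the set of states implementing $s$ under some valuation, and $s\tr s'$ for $\sem{s}\subseteq\sem{s'}$. We identify a PMTS with its initial state.

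Up to bisimilarity, a deterministic implementation is given by its traces. Accordingly, a \emph{tree} is a non-empty prefix-closed set $t\subseteq\Sigma^*$. A node $u\in t$ has the \emph{ready set} $R_t(u)=\{a\mid ua\in t\}$ and the \emph{subtree} $t|_u=\{v\mid uv\in t\}$.

A set of trees is \emph{regular} if it is definable in monadic second-order logic (MSO) over $\Sigma^*$, or equivalently by a non-deterministic parity tree automaton. The trees implementing a PMTS or satisfying a $\mu$-calculus formula form such sets. We use Rabin's theorems~\cite{Rab69,Tho97}: the translations between MSO and automata are effective, MSO is decidable, and a satisfiable formula has a computable solution in regular sets.

\begin{definition}
An \emph{observation} is an infinite word in $\Omega=\Sigma^\omega\cup\{uR^\omega\mid u\in\Sigma^*,R\subseteq\Sigma\}$, over the alphabet $\Sigma\uplus2^\Sigma$. The set $\Obs(t)$ consists of the infinite traces of $t$ and the \emph{ready pairs} $uR_t(u)^\omega$ for $u\in t$. For $K\subseteq\Omega$, let
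\[\A K=\{t\mid\Obs(t)\subseteq K\}.\]
A \emph{deterministic language} is a set $\A K$ with $K$ $\omega$-regular. A set of trees is \emph{determinisable} if it is a finite union of deterministic languages, and \emph{flat} if it is a Boolean combination of them.
\end{definition}

A \emph{deterministic fair PMTS} is a deterministic PMTS with an additional Boolean formula $\Psi$ over $S\cup P$. To implement it under $\nu$, a tree must also satisfy $I\cup\nu\models\Psi$ on every infinite trace, where $I$ is the set of states that the trace visits infinitely often.

\begin{proposition}\label{prop:pmts}
A set $L$ is the set of trees implementing a deterministic fair PMTS with $k$ parameters if and only if it is a union of $2^k$ deterministic languages. If, moreover, $L$ is the set of trees implementing some PMTS, then fairness can be omitted.
\end{proposition}
\begin{proof}
Under a fixed valuation, a deterministic PMTS requires exactly that each trace $u$ leads to a state admitting the ready set found after $u$. Together with fairness, this defines a deterministic language.

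Conversely, let $L=\bigcup_\nu\A K_\nu$. Take the product of complete deterministic automata for the sets $\{u\mid uR^\omega\in K_\nu\}$ and of complete deterministic Muller automata for the sets $K_\nu\cap\Sigma^\omega$. For each $\nu$, let $\Phi$ list the admitted ready sets and $\Psi$ the accepting sets.

If $L$ is given by a PMTS, then by K\"onig's lemma it is \emph{closed}: a tree that agrees up to every depth with some member of $L$ is in $L$. Let $K'_\nu$ consist of $\Sigma^\omega$ and the ready pairs of the trees in $\A K_\nu$. Take $t\in\A K'_\nu$. At each node $u$ of depth $n$, replace $t|_u$ by $t'|_u$ for some $t'\in\A K_\nu$ containing $u$. The result is in $\A K_\nu$. Hence $\A K_\nu\subseteq\A K'_\nu\subseteq L$, and the sets $K'_\nu$ need no fairness.
\qed\end{proof}

\begin{example}\label{ex:faults}
Consider systems that perform \emph{tick} forever and may, at each step, also offer a \emph{fault} or a \emph{warning}, both leading to a deadlock.
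\begin{enumerate}
\item ``There are no faults or there are no warnings'' needs one parameter.
\item ``There is a fault'' is flat.
\item ``There is at most one fault'' is described by a non-deterministic PMTS without parameters. It is not determinisable. In a finite union, one component would contain two trees with their faults at different steps, and hence a tree with both faults.
\item ``There are finitely many faults'' is not flat. Finitely many deterministic languages cannot distinguish faults at all steps from faults at the first $n$ steps, once $n$ is large. Yet no change to finitely many steps affects this property.
\end{enumerate}
\end{example}

\begin{remark}\label{rem:ranked}
Ranked trees are a special case. Give a node labelled by $f$ of arity $n\ge1$ the ready set $\{(f,1),\dots,(f,n)\}$, and encode a constant by an action leading to a deadlock. The encodings form a deterministic language, and so do the encodings of finite trees. Within these, deterministic languages are exactly the languages of deterministic top-down parity automata and of deterministic top-down automata, respectively. Our setting is more general, since ready sets may overlap and a trace does not reveal the ready sets along it.
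\end{remark}

\section{Determinisation by Parameters}\label{sec:problem}

We first dispose of arbitrary implementations. Here a single implementation can display all the choices of a specification after the first step.

\begin{proposition}\label{prop:arbitrary}
For every PMTS $s$ one can compute a deterministic PMTS $\hat s$ such that $s\tr\hat s$, and $\hat s\tr d$ for every deterministic PMTS $d$ with $s\tr d$. It is decidable whether $\sem{s}=\sem{d}$ for some deterministic PMTS $d$.
\end{proposition}
\begin{proof}
Let $\RP(i)$ be the set of words $uR^\omega$ such that $u$ leads from $i$ to a state with ready set $R$. Under a valuation $\nu$, a deterministic PMTS requires exactly that $\RP(i)\subseteq K_\nu$ for a certain regular set $K_\nu$. Every finite family of regular sets of ready pairs arises in this way, as in Proposition~\ref{prop:pmts}.

Fix a valuation $\mu$ for $s$. Call $(q,M)$ \emph{useful} if $M\in\Tran_\mu(q)$ and all targets in $M$ have implementations under $\mu$. Put an $a$-transition from $(q,M)$ to each useful $(q',M')$ with $(a,q')\in M$. This is the de-negation of~\cite{KS13}, read as an implementation. Each useful $(q,M)$ implements $q$. Write $g_{\mu,M}$ for a useful state $(s,M)$.

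Suppose that $i$ implements $s$ under $\mu$, using the set $M$ initially. By induction on $u$, each state reached from $i$ by $u$ implements some $q$ using some $M'$ such that $u$ leads from $g_{\mu,M}$ to $(q,M')$. Hence $\RP(i)\subseteq\RP(g_{\mu,M})$.

Let $\hat s$ be given by the sets $\RP(g_{\mu,M})$. Then $s\tr\hat s$. If $s\tr d$, then each $g_{\mu,M}$ implements $d$, so each $\RP(g_{\mu,M})$ lies in one of the sets $K_\nu$ of $d$. Thus $\hat s\tr d$. For the last claim we test $\hat s\tr s$, and thorough refinement of PMTS is decidable~\cite{KS13}.
\qed\end{proof}

Over deterministic implementations there need not be a least overapproximation. A closed language is the intersection of the determinisable languages that check it up to depth $n$. So it has a least determinisable superset only if it is determinisable itself, which fails in Example~\ref{ex:faults}(3). The rest of the paper concerns deterministic implementations.

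\begin{theorem}\label{thm:main}
Given a regular set of trees, it is decidable whether it is determinisable and whether it is flat. If it is, a representation of that form can be computed.
\end{theorem}

Proposition~\ref{prop:pmts} and Remark~\ref{rem:ranked} give the following consequences.

\begin{corollary}
It is decidable whether a PMTS has the same deterministic implementations as some deterministic PMTS. It is decidable whether a $\mu$-calculus formula has the same deterministic models as some deterministic fair PMTS.
\end{corollary}

\begin{corollary}
It is decidable whether a regular language of infinite ranked trees is a finite union, and whether it is a Boolean combination, of languages of deterministic parity automata.
\end{corollary}

\section{Rearranging Implementations}\label{sec:ops}

Fix a regular language $L$. If $L$ is flat, then some finite automaton groups the nodes of a tree into interchangeable ones, but we do not know its size. In this section we compute a sufficient grouping from $L$ alone.

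\subsection{Classes and Types}

Write $s\equiv s'$ if, for every tree and every antichain of its nodes, putting $s$ at all these nodes gives a member of $L$ exactly when putting $s'$ there does. Let $H$ be the set of \emph{classes} of $\equiv$.

A \emph{context} is a tree with a designated leaf, called its \emph{address}. We write $Cs$ for the result of putting $s$ at that leaf, and compose contexts in the same way.

\begin{lemma}\label{lem:classes}
The set $H$ is finite and its members are effectively regular. Replacing the subtrees at any antichain by equivalent trees preserves the class of a tree.
\end{lemma}

The proof is in Appendix~\ref{app:classes}. By the lemma, each context acts as a map $H\to H$. For $w\in\Sigma^*$ and $o\in\Omega$ we define
\begin{align*}
h(w)&=\{\text{maps given by contexts with address }w\},\\
\cl(o)&=\{\text{classes containing a tree with observation }o\}.
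\end{align*}
A context with address $vw$ splits at $v$, so $h(vw)=h(v)h(w)$, where sets of maps are composed elementwise. Thus $h$ is a computable morphism into a finite monoid. The preimages under $\cl$ are effectively $\omega$-regular, since a word automaton can guess the part of an accepting run that lies along the observation.

List the values $h(v)$ for all suffixes $v$ of $u$, longest first, and keep only the first occurrence of each value. Call this list $\lambda(u)$. If $\lambda(u)=(m_1,\dots,m_k)$, then $\lambda(ua)$ arises in the same way from $(m_1h(a),\dots,m_kh(a),h(\varepsilon))$. The \emph{type} of $u$ is
\[\delta(u)=\bigl(\lambda(u),\ \{(\lambda(v),a,h(w))\mid u=vaw\}\bigr).\]
The type $\delta(ua)$ depends only on $\delta(u)$ and $a$, so types are the states of a deterministic finite automaton. An \emph{edge} is a pair $(p,a)$ of a type and an action. A \emph{loop} of type $p$ is a context whose address leads from $p$ to $p$.

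\subsection{Operations}

We use three operations on trees. In the last two, $C$ and $C'$ are loops whose type is that of the address of $E$.
\begin{description}
\item[Swap:] exchange the subtrees at two incomparable nodes of the same type.
\item[Repeat:] replace $ECs$ by $ECCs$, or conversely.
\item[Commute:] replace $ECC's$ by $EC'Cs$.
\end{description}
Write $t\approx t'$ if finitely many operations lead from $t$ to $t'$. We say that $ECs$ arises from $Es$ by \emph{inserting} $C$ above the address of $E$. Insertion does not change the types of the other nodes.

\begin{lemma}\label{lem:ops}
If $L$ is flat and $t\approx t'$, then $t\in L$ if and only if $t'\in L$. If $L$ is determinisable, then moreover $ECs\in L$ implies $Es\in L$, for $E$ and $C$ as above.
\end{lemma}

The proof is in Appendix~\ref{app:ops}. It rebuilds each tree from equivalent contexts with very long addresses, until the unknown automaton for $L$ also considers the relevant nodes interchangeable.

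An \emph{$a$-filler} is a context with address $a$. It consists of a ready set $R\ni a$ and a \emph{side tree} $s_b$ for each $b\in R\setminus\{a\}$. Its observations are $R^\omega$ and the words in $b\cdot\Obs(s_b)$. Its \emph{value} consists of $R$ and the classes of the trees $s_b$. Every context is a product of fillers.

A \emph{$(p,b)$-subtree} of $t$ is a tree $t|_{ub}$ with $ub\in t$ and $\delta(u)=p$. A filler placed at a node of type $p$ is \emph{native} to $t$ if some node of type $p$ in $t$ has its ready set, and each $s_b$ is a $(p,b)$-subtree of $t$.

\begin{lemma}\label{lem:loops}
\begin{enumerate}
\item Take finitely many pairs $v,v\ell$ of nodes of $t$ with $\delta(v)=\delta(v\ell)$. For each pair, insert above $v$ finitely many loops with address $\ell$ whose fillers are native to $t$. The result is $\approx t$.
\item Let $u,u'$ be nodes of the same type that both have an $a$-child. Suppose that they are incomparable or that $ua$ is a prefix of $u'$. Exchanging the $a$-fillers at $u$ and $u'$ preserves the tree up to $\approx$.
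\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:loops}.

By Example~\ref{ex:faults}(4), finitely many operations cannot suffice. The next lemma changes infinitely many fillers at once, and it allows fillers that occur nowhere in the tree.

A \emph{rack} for an edge $(p,a)$ is a finite or infinite set of nodes of type $p$, all with an $a$-child, such that whenever one of them, $u$, is a proper prefix of another, so is $u$ extended by $a$ or this extension is that other node. If $\varphi$ assigns an $a$-filler to each node of a rack in $t$, then $t[\varphi]$ denotes the tree with these fillers in place of the original ones.

\begin{lemma}\label{lem:rack}
If $L$ is flat, there is a number $m$ such that the following hold for every tree $t$ and every rack in $t$ with at least $m$ nodes.
\begin{enumerate}
\item Whether $t[\varphi]\in L$ depends only on the set $Y$ of values occurring in $\varphi$.
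\item The answer does not change if we add to $Y$ the value of a filler each of whose observations is an observation of some filler with value in $Y$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:rack}. The algorithm never needs to know $m$.

\section{Parametric and Flat Hulls}\label{sec:hull}

We split a tree into a \emph{skeleton}, which consists of finitely many paths, and a remainder. For a flat language, we show that the remainder matters only through a finite \emph{profile}.

\subsection{Profiles and Skeletons}

The \emph{history} of a word $u$ lists the edges that $u$ uses in the automaton of types, in order of first use. Let $\zeta(u)$ be the pair of the type and the history of $u$. An action $a$ is \emph{old} at $\zeta(u)$ if $(\delta(u),a)$ is in the history, and \emph{new} otherwise.

\begin{definition}
The \emph{profile} of a tree $t$ is
\[\Pi(t)=\{(\zeta(u),R_t(u))\mid u\in t\}\ \cup\ \{(\delta(u),b,\cl(o))\mid ub\in t,\ o\in\Obs(t|_{ub})\}.\]
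\end{definition}

There are finitely many possible elements of a profile. Each belongs to $\Pi(t)$ exactly when $\Obs(t)$ meets a certain $\omega$-regular set, its \emph{witness set}. Hence, for a profile $\Pi$, the language $D_\Pi=\{t\mid\Pi(t)\subseteq\Pi\}$ is deterministic, and $\{t\mid\Pi(t)=\Pi\}$ is flat.

Fix $\Pi$. An action $b$ is \emph{cut} at $z$ if there is $(z,R)\in\Pi$ such that $R$ contains $b$ and an action $a\ne b$ that is old at $z$. A finite or infinite word is \emph{uncut} if it has no prefix $ub$ with $b$ cut at $\zeta(u)$.

Let $t\in D_\Pi$. An uncut node of $t$ is \emph{inner} if it has an uncut child under an old action. The other uncut nodes are \emph{end nodes}. The \emph{skeleton} of $t$ consists of its uncut nodes together with the ready sets of its end nodes. We need two facts.

\begin{itemize}
\item An inner node has exactly one uncut child, because all its other actions are cut.
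\item Uncut nodes with the same history are comparable. Indeed, two uncut paths of $t$ can separate only by two new actions, and then their histories differ forever.
\end{itemize}

Thus the uncut nodes with a given history form a path, which we call a \emph{chain}. A finite chain consists of inner nodes followed by one end node. An infinite chain consists of inner nodes. There are finitely many chains, and hence finitely many end nodes.

\subsection{Trees with a Common Skeleton}

\begin{proposition}\label{prop:skeleton}
Let $\Pi=\Pi(t)$, and let $t'\in D_\Pi$ have the same skeleton as $t$.
\begin{enumerate}
\item If $L$ is determinisable and $t\in L$, then $t'\in L$.
\item If $L$ is flat and $\Pi(t')=\Pi$, then $t\in L$ if and only if $t'\in L$.
\end{enumerate}
\end{proposition}
\begin{proof}
In both cases $L$ is flat. Take $m$ as in Lemma~\ref{lem:rack}, and larger than twice the number of values of fillers.

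\smallskip\noindent\emph{The frame.}
Call an edge \emph{recurrent} if it is used between two skeleton nodes $v,v\ell$ of the same type. If $a$ is old at a skeleton node $u$, then $u=var$ for some $v,r$ with $\delta(v)=\delta(u)$. So $(\delta(u),a)$ is recurrent.

Choose finitely many pairs $v,v\ell$ that account for all recurrent edges. For each, insert $m$ copies of the path $\ell$ above $v$ in the skeleton. Call the result the \emph{frame}. Its \emph{slots} are the inner nodes and the inserted nodes. A slot has exactly one child in the frame, and the edge to this child is the \emph{kind} of the slot. The kinds are exactly the recurrent edges, and each has at least $m$ inserted slots. The \emph{outlets} are the finitely many children of end nodes under cut actions.

A \emph{filling} assigns an $a$-filler to each slot of kind $(p,a)$ and a tree to each outlet. We identify it with the resulting tree, in which the slots of any one kind form a rack.

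A tree is \emph{$t$-admissible for $(p,b)$} if each of its observations belongs to a tree equivalent to a $(p,b)$-subtree of $t$. A filler at a node of type $p$ is $t$-admissible if some node of type $p$ in $t$ has its ready set, and each side tree $s_b$ is $t$-admissible for $(p,b)$. A filling is \emph{$t$-full} if
\begin{itemize}
\item all its fillers are $t$-admissible,
\item the tree at each outlet $ub$ is $t$-admissible for $(\delta(u),b)$, and
\item for each kind, all values of fillers native to $t$ occur in slots of that kind.
\end{itemize}

\noindent\emph{All $t$-full fillings agree on membership in $L$.}
First keep the outlets fixed. Each observation of a $t$-admissible filler is an observation of a filler with a native value. For its ready pair, take a native filler with the same ready set. For an observation $bo$, take such a filler and replace its side tree under $b$ by a tree that has observation $o$ and is equivalent to a $(p,b)$-subtree of $t$. So, by Lemma~\ref{lem:rack}, we can pass one kind at a time to a fixed assignment that uses exactly the native values.

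It remains to change the tree $s$ at an outlet to another $t$-admissible tree $s'$. Let the outlet be the $b$-child of the end node $u$ of $t$. Since $b$ is cut at $\zeta(u)$, some node of $t$ of type $\delta(u)$ has a ready set $R$ containing $b$ and an action $a\neq b$ that is old at $\zeta(u)$. Hence $(\delta(u),a)$ is a kind. Choose a slot of this kind that is not needed for the native values. By the previous paragraph, we may put there a $t$-admissible filler with ready set $R$ and side tree $s'$ under $b$. Now swap $s$ and $s'$. The result is again $t$-full, and Lemma~\ref{lem:ops} applies.

\smallskip\noindent\emph{They agree with $t$.}
Fill the original slots and the outlets as in $t$. Fill the inserted slots with fillers native to $t$, so that all native values occur. This filling is $t$-full, and it is $\approx t$ by Lemma~\ref{lem:loops}(1).

\smallskip\noindent\emph{Passing to $t'$.}
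Every $(p,b)$-subtree of $t'$ is $t$-admissible for $(p,b)$. Indeed, if $o$ is one of its observations, then $(p,b,\cl(o))\in\Pi(t)$. So some $(p,b)$-subtree of $t$ has an observation $o'$ with $\cl(o')=\cl(o)$, and its class contains a tree with observation $o$. Using also the first part of the profile, we see that all fillers native to $t'$ are $t$-admissible.

For (1), fill the original slots and the outlets as in $t'$, and the inserted slots as above. This filling is $t$-full, so it is in $L$. It is $t'$ with finitely many loops inserted, so $t'\in L$ by Lemma~\ref{lem:ops}.

For (2), everything proved so far also holds with $t$ and $t'$ exchanged, for the same frame. Fill the original slots and the outlets as in $t'$. Fill the inserted slots with fillers native to $t$ or to $t'$, so that all native values of both occur. This filling is both $t$-full and $t'$-full.
\qed\end{proof}

\subsection{Construction of the Hulls}

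There are infinitely many skeletons, so we summarise them. For a profile $\Pi$, the language $L_\Pi=\{t\in L\mid\Pi(t)=\Pi\}$ is effectively regular. Let $\equiv_\Pi$, $h_\Pi$ and $\cl_\Pi$ be defined from $L_\Pi$ as $\equiv$, $h$ and $\cl$ were from $L$. Types and histories remain those of $L$.

The \emph{summary} $\sigma_\Pi(t)$ of $t\in D_\Pi$ has one element for each chain:
\begin{itemize}
\item $(\zeta(u),R_t(u),h_\Pi(w))$ if the chain reads $w$ from its first node to its end node $u$;
\item the pair of its history and $\cl_\Pi(\beta)$ if the chain reads the infinite word $\beta$.
\end{itemize}
Again there are finitely many possible elements, and each has an $\omega$-regular witness set. It consists of ready pairs of end nodes in the first case, and of uncut infinite traces in the second.

\begin{lemma}\label{lem:summary}
If $t\in L_\Pi$, $t'\in D_\Pi$ and $\sigma_\Pi(t')\subseteq\sigma_\Pi(t)$, then some tree in $L_\Pi$ has the same skeleton as $t'$.
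\end{lemma}
\begin{proof}
Each chain of $t'$ has a partner in $t$ with the same history and the same summary element. For each chain of $t'$, longest histories first, we build a tree with two properties. It is $\equiv_\Pi$-equivalent to the subtree of $t$ at the first node of the partner. It also contains the part of the skeleton of $t'$ that starts with the chain, with the same ready sets at end nodes.

If the chain reads an infinite word $\beta$, then the required class is in $\cl_\Pi(\beta)$, and we take a member with trace $\beta$. If the chain is finite and reads $w$, then the two end nodes have the same ready set and the same uncut actions. In the subtree of $t$, replace the context along the partner by a context with address $w$ that gives the same map. Then replace the subtrees at the uncut children of the end node by the trees already built.

At the root we obtain a tree in $L_\Pi$. It belongs to $D_\Pi$, so the inner nodes of $t'$ have no further uncut children in it. Hence it has the skeleton of $t'$.
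\qed\end{proof}

\begin{definition}
For a tree $t$ with profile $\Pi$, let $D(t)=\{t'\in D_\Pi\mid\sigma_\Pi(t')\subseteq\sigma_\Pi(t)\}$. The \emph{parametric hull} and the \emph{flat hull} of $L$ are
\[\phull(L)=\bigcup_{t\in L}D(t),\qquad
\fhull(L)=\bigcup_{t\in L}\{t'\in D(t)\mid\Pi(t')=\Pi(t)\}.\]
\end{definition}

\begin{theorem}\label{thm:hull}
The language $\phull(L)$ is determinisable, $\fhull(L)$ is flat, and both are computable and contain $L$. Moreover, $L$ is determinisable if and only if $L=\phull(L)$, and $L$ is flat if and only if $L=\fhull(L)$.
\end{theorem}
\begin{proof}
The set $D(t)$ is deterministic, since it is defined by avoiding certain witness sets. It contains $t$ and depends only on the profile and summary of $t$. There are finitely many such pairs, and we can decide which occur in $L$. This proves the first sentence and both ``if'' directions.

Let $t\in L$ have profile $\Pi$, and let $t'\in D(t)$. By Lemma~\ref{lem:summary}, some tree in $L$ with profile $\Pi$ has the skeleton of $t'$. If $L$ is determinisable, then $t'\in L$ by Proposition~\ref{prop:skeleton}(1). If $L$ is flat and $\Pi(t')=\Pi$, then $t'\in L$ by Proposition~\ref{prop:skeleton}(2).
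\qed\end{proof}

Since equality of regular languages is decidable, Theorem~\ref{thm:main} follows.

\section{Linear Temporal Logic and the Number of Parameters}\label{sec:ltl}

We interpret LTL formulae on observations. An $\omega$-regular language is definable in LTL exactly when it is definable in first-order logic with order, and this property is decidable, with a defining formula computable~\cite{DG08}. Call $L$ \emph{LTL-flat} if it is a Boolean combination of sets $\A K$ with $K$ definable in LTL.

\begin{lemma}\label{lem:fo}
If $L$ is LTL-flat, then all preimages under $h$ and $\cl$ are first-order definable.
\end{lemma}

The proof is in Appendix~\ref{app:fo}.

\begin{theorem}\label{thm:ltl}
Given a regular set of trees, it is decidable whether it is a finite union, and whether it is a Boolean combination, of sets $\A K$ with $K$ definable in LTL.
\end{theorem}
\begin{proof}
We check that $L$ equals the respective hull, and that all witness sets of profile and summary elements are definable in LTL. If both checks succeed, the hull is a representation as required.

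Conversely, suppose that a representation exists. The first check succeeds by Theorem~\ref{thm:hull}. The functions $\lambda$, $\delta$ and $\zeta$ are defined from $h$ by quantifying over positions. So, by Lemma~\ref{lem:fo}, the witness sets of profile elements are first-order definable. Hence each $L_\Pi$ is LTL-flat. Applying the lemma to $L_\Pi$ gives the same for summary elements.
\qed\end{proof}

On infinite ranked trees, a ready pair carries the same information as a finite prefix of a branch. The sets $\A K$ in Theorem~\ref{thm:ltl} therefore say that all branches satisfy an LTL formula.

\begin{corollary}
It is decidable whether a regular language of infinite ranked trees is definable by a Boolean combination of CTL$^*$ formulae $\A\varphi$ and $\mathsf E\varphi$, where each $\varphi$ is an LTL formula over labels and directions.
\end{corollary}

The parametric hull may use many more parameters than necessary. Once we know that some number suffices, we can search for the least one.

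\begin{theorem}\label{thm:least}
For a determinisable regular set of trees, one can compute an equivalent deterministic fair PMTS with the least number of parameters.
\end{theorem}

The proof, in Appendix~\ref{app:least}, combines the use of MSO for a fixed number of automata~\cite{LT24} with positional strategies in the style of~\cite{CS21}.

\section{Conclusions}\label{sec:concl}

We have shown how to decide whether parameters can replace non-determinism, and whether a branching-time specification reduces to finitely many linear-time checks. In each row of the table, the existence of an equivalent target is decidable.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Implementations & Specification & Target\\\hline
arbitrary & PMTS & deterministic PMTS\\
deterministic & PMTS & deterministic PMTS\\
deterministic & regular & deterministic fair PMTS\\
deterministic & regular & Boolean combination of $\omega$-regular properties\\
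deterministic & regular & disjunction of LTL properties\\
deterministic & regular & Boolean combination of LTL properties\\\hline
\end{tabular}
\end{center}

Our construction stacks several exponentials, and we have not determined the exact complexity. We also leave open whether one can decide, over deterministic implementations, if some deterministic PMTS lies between two given specifications.

\newpage
\appendix
\section*{Appendix: Proofs}

\section{Rearranging Implementations}

\subsection{Proof of Lemma~\ref{lem:classes}}\label{app:classes}

Take a parity automaton for $L$. The \emph{state set} of a tree is the set of states from which it is accepted. Replacing the subtrees at an antichain by trees with the same state sets preserves acceptance, since we can replace the corresponding parts of a run. So each class is a union of some of the finitely many regular languages given by state sets. Whether two state sets give equivalent trees is expressed by an MSO sentence, and is thus decidable.

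Now replace the subtrees at an antichain by equivalent ones. We may assume that all old and new subtrees are fixed representatives of their state sets. Then only finitely many pairs of an old and a new tree occur. We treat one pair at a time, and each step preserves membership in $L$ by the definition of $\equiv$. The same argument applies when copies of the tree stand at an antichain of a larger tree. Hence the class is preserved.\qed

\subsection{Notation for Flat Languages}\label{app:notation}

Let $L$ be a Boolean combination of $\A K_1,\dots,\A K_n$. The sets $K_i$ have finitely many residuals $v^{-1}K_i$ with $v\in\Sigma^*$. Let $\eta(u)$ be the map $Q\mapsto u^{-1}Q$ on these residuals, and let $\theta(o)$ be the set of residuals containing $o$. Then $\eta$ is a morphism into a finite monoid, and $\theta(uo)$ is determined by $\eta(u)$ and $\theta(o)$. We write it as $\eta(u)\theta(o)$. Let $r$ bound the number of values of $\eta$ and of $\theta$.

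Put $\Theta(t)=\theta(\Obs(t))$. This set determines whether $t\in L$. For a context $C$ with address $w$ we have
\[\Theta(Cs)=\Theta(C)\cup\eta(w)\Theta(s),\]
where $\Theta(C)$ collects the values of the observations that do not begin with $w$. The analogous formula holds for substitution at an antichain. Therefore $\Theta(s)=\Theta(s')$ implies $s\equiv s'$.

\subsection{Proof of Lemma~\ref{lem:ops}}\label{app:ops}

\emph{Two identities.}
Let $g=h(\gamma)$ be idempotent. Replacing $\gamma$ by a power, we may assume that $\eta(\gamma)$ is idempotent too. For contexts $X,Y,Z$ with address $\gamma$ we have
\begin{equation}\label{eq:theta}
\begin{aligned}
\Theta(XYs)&=\Theta(X)\cup\eta(\gamma)\bigl(\Theta(Y)\cup\Theta(s)\bigr),\\
\Theta(XYZs)&=\Theta(X)\cup\eta(\gamma)\bigl(\Theta(Y)\cup\Theta(Z)\cup\Theta(s)\bigr).
\end{aligned}
\end{equation}
Hence all maps $x,y,z\in g$ satisfy
\begin{equation}\label{eq:id}
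xyy=xy,\qquad xyz=xzy.
\end{equation}

\noindent\emph{An absorbing loop.}
Fix $u$, and let $\Lambda=\{\ell\mid\lambda(u\ell)=\lambda(u)\}$. This set is closed under concatenation, and $h(\ell)$ occurs in the list $\lambda(u)$ for every $\ell\in\Lambda$. Choose $\gamma\in\Lambda$ such that $g=h(\gamma)$ occurs as early as possible.

Let $\lambda(u)=(m_1,\dots,m_k)$ and $\ell\in\Lambda$. The list $\lambda(u\ell)$ arises by deleting repetitions from a sequence that begins with $m_1h(\ell),\dots,m_kh(\ell)$. So $gh(\ell)$ occurs no later than $g$. Since $\gamma\ell\in\Lambda$, we get
\[gh(\ell)=g\quad\text{for all }\ell\in\Lambda.\]
In particular, $g$ is idempotent. The first entry of $\lambda(u)$ is $h(u)$, so $h(u)=h(u)gg$. Thus every context $E$ with address $u$ acts as $exy$ for some $e\in h(u)$ and $x,y\in g$.

Let $c\in h(\ell)$ with $\ell\in\Lambda$. Then $yc\in g$, and~\eqref{eq:id} gives
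\begin{equation}\label{eq:key}
xyc=xy(yc)=x(yc)y.
\end{equation}

\noindent\emph{Repeat and Commute.}
Let $c,c'$ be the maps of two loops of type $\delta(u)$. Their addresses are in $\Lambda$, so $xycc'=x(yc)(yc')$ by~\eqref{eq:key}. By~\eqref{eq:id}, this is symmetric in $c$ and $c'$, and equals $xyc$ when $c=c'$.

\smallskip\noindent\emph{Deletion.}
If $L$ is determinisable, choose the sets $K_i$ so that $L=\bigcup_i\A K_i$. Then $t\in L$ and $\Theta(t')\subseteq\Theta(t)$ imply $t'\in L$. Represent $e$ by a context $E'$, and $x,y,yc$ by contexts $X,Y,Z$ as in~\eqref{eq:theta}. By~\eqref{eq:key}, $ECs\equiv E'XYZs$, while $Es\equiv E'XYs$. By~\eqref{eq:theta}, $\Theta(E'XYs)\subseteq\Theta(E'XYZs)$.

\smallskip\noindent\emph{Swap.}
Let the two nodes be $uav_1$ and $ubv_2$, with $a\ne b$ and subtrees $s_1$ and $s_2$. Their types agree, so $ubv_2=u'av'$ for some $u',v'$ with $\lambda(u')=\lambda(u)$ and $h(v')=h(v_1)$. The lengths of $u$ and $u'$ differ because $a\neq b$.

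If $u'$ is shorter, write $u=u'aw$. Then
\[\lambda(uaw)=\lambda(u)\quad\text{and}\quad h(v_1)=h(wbv_2).\]
If $u'$ is longer, write $u'=ubw$. Then $\lambda(ubw)=\lambda(u)$ and $h(v_2)=h(wav_1)$. The two cases are symmetric, so we treat the first.

Replace the context between $ua$ and $uav_1$ by one with address $wbv_2$ that gives the same map. The tree becomes $E\,C[s_2]\,Z\,s_1$. Here $E$ has address $u$, the context $C[s_2]$ has address $aw\in\Lambda$ and carries $s_2$ at $bv_2$, and $Z$ has address $bv_2$.

Take $\gamma,g,e,x,y$ for $u$ and $E$ as above. Put $\pi=aw\gamma$, and choose $k\ge1$ such that $\eta(\pi^k)$ is idempotent. We have $h(\gamma\pi^j)=g$ for all $j\ge0$. Represent $e$, $xy$ and $y$ by contexts $E'$, $X$ and $Y$ with addresses $u$, $\gamma\pi^k$ and $\gamma\pi^{k-1}$. By~\eqref{eq:key}, for all $s_1,s_2$,
\[E\,C[s_2]\,Z\,s_1\ \equiv\ E'X\,C[s_2]\,YZ\,s_1.\]
On the right, $s_2$ stands at $u\gamma\pi^kbv_2$ and $s_1$ at $u\gamma\pi^{2k}bv_2$. These words have the same image under $\eta$. So exchanging $s_1$ and $s_2$ preserves $\Theta$, and hence the class.\qed

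\subsection{Proof of Lemma~\ref{lem:loops}}\label{app:loops}

The operations preserve the set of types occurring in a tree. If the type of a loop $C$ occurs in $t$, write $t\oplus C$ for the result of inserting $C$ above some node of that type. We first establish three facts.

\smallskip\noindent\emph{(i) Up to $\approx$, the choice of the node does not matter.}
For comparable nodes, this is Commute. For incomparable nodes, write $t=B[s,s']$. Two swaps give $B[Cs,s']\approx B[s',Cs]\approx B[s,Cs']$.

\smallskip\noindent\emph{(ii) If $t\approx t'$, then $t\oplus C\approx t'\oplus C$.}
Consider one operation. It can be performed with $C$ carried along, unless it repeats the part containing $C$. So let $t=EDs$ and $t'=EDDs$, and let $D'$ be $D$ with $C$ inserted. Then $ED's\approx ED'D's$, which is $t'$ with two copies of $C$ inserted. By~(i) we can make the copies adjacent, and then remove one by Repeat.

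\smallskip\noindent\emph{(iii) Say that $C$ is \emph{absorbed} if $t\oplus C\approx t$. A loop that occurs, at a node of its type, in a tree $t'\approx t$ is absorbed.}
Indeed, $t\oplus C\approx t'\oplus C\approx t'\approx t$. It follows that if $C_1C_2$ is absorbed, then so is its rotation $C_2C_1$, which occurs once two consecutive copies are inserted.

\smallskip
We prove (1). By~(ii), it suffices to show that each inserted loop is absorbed. The loop of $t$ between $v$ and $v\ell$ is absorbed by~(iii). We change its fillers one at a time into the required native ones. After a rotation, the loop is $FD$, where the $a$-filler $F$ is to be changed. Let $p$ be its type.

First take a node of type $p$ in $t$ with the required ready set, and let $F'$ be its $a$-filler. Insert $FD$ above this node. The loop $DF'$ now occurs, so $F'D$ is absorbed.

Next let $t|_{ub}$ be a required side tree, where $\delta(u)=p$ and $b\neq a$. Insert the current loop above $u$. Its first side tree under $b$ and the shifted occurrence of $t|_{ub}$ stand at incomparable nodes of the same type. Swap them and apply~(iii). Doing this for every $b$ gives the required filler.

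We prove (2). For incomparable nodes, swap at $u,u'$ and then at $ua,u'a$. Otherwise the tree contains a context $FDF'$, where $F$ and $F'$ are the two fillers. The contexts $FD$, $F'D$, $DF$ and $DF'$ are loops, and
\begin{align*}
FDF'&\approx F(DF)(DF')\approx F(DF')(DF)=(FD)(F'D)F\\
&\approx(F'D)(FD)F=F'(DF)(DF)\approx F'DF.
\end{align*}
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:rack}}\label{app:rack}

We use the notation of Appendix~\ref{app:notation}. Let $m$ exceed $r^2$ plus the number of values of fillers. Write $\Theta(\varphi)$ for the union of the sets $\Theta(F)$ over all fillers $F$ used by $\varphi$.

We claim that whether $t[\varphi]\in L$ depends only on $T=\Theta(\varphi)$. Split the rack into \emph{groups} according to the value of $\eta$. Two kinds of step preserve membership. We may exchange two fillers, by Lemmas~\ref{lem:ops} and~\ref{lem:loops}(2). We may also make any change that preserves the union of the sets $\Theta(F)$ in each group, because this preserves $\Theta(t[\varphi])$.

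Some group has more than $r$ nodes. Fix in it a set $W$ of $r$ nodes and one further node $w$. Fix fillers $F_1,\dots,F_r$, not necessarily distinct, with $\bigcup_i\Theta(F_i)=T$. These choices depend only on the rack and on $T$.

At most $r$ fillers of $\varphi$ suffice to cover $T$. Move such fillers to $W$ by exchanges, and then overwrite $W$ with $F_1,\dots,F_r$. From now on, any node outside $W$ can be given any filler $F$ with $\Theta(F)\subseteq T$: we write $F$ at $w$ and exchange.

Using this finitely many times, put $F_1,\dots,F_r$ at fixed nodes of every other infinite group, and put $F_1$ at all nodes of every other finite group. Each remaining node lies in a group whose already fixed fillers cover $T$. So we can put $F_1$ at all remaining nodes in one step. The result depends only on $T$, which proves the claim.

For (1), replace each filler by a fixed representative of its value. The side trees stand at an antichain, so membership is preserved by Lemma~\ref{lem:classes}. After this replacement, $Y$ determines $\Theta(\varphi)$.

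For (2), let $F$ be the additional filler. Choose at most $|Y|+r$ fillers whose values are exactly $Y$ and whose sets $\Theta$ cover $\Theta(F)$. Let $\varphi$ use exactly these fillers, and let $\varphi'$ use these and $F$. Then $\Theta(\varphi)=\Theta(\varphi')$, and the claim applies.\qed

\section{Linear Temporal Logic and the Number of Parameters}

\subsection{Proof of Lemma~\ref{lem:fo}}\label{app:fo}

In Appendix~\ref{app:notation}, take the sets $K_i$ first-order definable, with quantifier rank at most $k$. Agreement on sentences of rank $k$ is preserved by concatenation. Hence the preimages under $\eta$ and $\theta$ are first-order definable.

A context with address $w$ is obtained by choosing, independently, an $a$-filler $F_v$ for each prefix $va$ of $w$. Its map on $H$ is determined by $\eta(w)$ and the set
\[\bigcup_{v}\eta(v)\Theta(F_v).\]
For each value $n$ of $\eta$ and each action $a$, count the prefixes $va$ with $\eta(v)=n$, identifying all counts of at least $r$. These counts determine which unions are possible, because a union of sets $\Theta(F)$ is the union of at most $r$ of them, and fillers can be repeated. The counts are first-order definable, and together with $\eta(w)$ they determine $h(w)$.

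The same argument applies to a tree with observation $o$. If $o$ is an infinite trace, then $\Theta$ of the tree consists of $\theta(o)$ and the contributions of the fillers along $o$. If $o=uR^\omega$, it consists of the contributions of the fillers along $u$ and of $\eta(u)\Theta(s)$, where $s$ is any tree with ready set $R$ at its root. So $\cl(o)$ is determined by the counts together with $\theta(o)$ in the first case, and with $\eta(u)$ and $R$ in the second.\qed

\subsection{Proof of Theorem~\ref{thm:least}}\label{app:least}

By Proposition~\ref{prop:pmts}, it suffices to decide for a given $n$ whether $L$ is a union of $n$ deterministic languages, and to find them if it is. We then try $n=1,2,4,\dots$ in turn.

Take a parity automaton for the complement of $L$, with transitions of the form $\tau=(q,R,(q_a)_{a\in R})$. A \emph{play} starts at the root in the initial state. In each round, Automaton picks a transition from the current state. Pathfinder then stops, or picks $a\in R$ and moves to the $a$-child in state $q_a$. The observation of a play is its trace if it is infinite, and $uR^\omega$ if it stops at $u$ with ready set $R$. A play is \emph{dangerous} if it is finite or satisfies the parity condition.

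A \emph{selector} $f$ prescribes a move of Pathfinder for each word $u$ and transition $\tau$. Let $K_f$ be $\Omega$ without the observations of the dangerous plays that follow $f$. Then $\A K_f\subseteq L$. Indeed, following $f$ in an accepting run on a tree $t\notin L$ gives a dangerous play with an observation of $t$.

Conversely, let $K$ be $\omega$-regular with $\A K\subseteq L$. Let Automaton win the dangerous plays whose observations are in $K$. A winning strategy for Automaton would describe a tree in $\A K$ together with an accepting run, which is impossible. By determinacy, Pathfinder wins.

Add to the positions the state of a deterministic parity automaton for $K$. Pathfinder's objective is then a disjunction of two parity conditions, which is a Rabin condition. A player who wins a Rabin game has a positional winning strategy~\cite{Kla94}. The added state depends only on $u$, so this strategy is a selector $f$, and $K\subseteq K_f$.

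Thus, if $L$ is a union of $n$ deterministic languages, there are selectors $f_1,\dots,f_n$ with $L\subseteq\bigcup_i\A K_{f_i}$. A selector is a labelling of $\Sigma^*$ by a finite alphabet, and this inclusion is expressible in MSO. So we can decide whether such selectors exist and, if so, compute regular ones. For these, each $K_{f_i}$ is $\omega$-regular and $L=\bigcup_i\A K_{f_i}$.\qed

\end{document}
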